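\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\elim}{\mathit{elim}}
\newcommand{\Greedy}{\textsc{Greedy}}

\title{Elimination lists for tiled Hessenberg reduction\\ and their optimal critical path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reduction of a matrix of $q\times q$ tiles to Hessenberg form by elimination lists, with unbounded resources. Each elimination combines two tile rows to zero out one tile, and then updates the two matching columns. For the QR factorization, the optimal critical path is linear in $q$. For two-sided reductions, the best bounds that we know of are of order $q\log q$. We prove that the optimal critical path of Hessenberg reduction is $2q\log^*q+O(q)$ when eliminations have unit cost, where $\log^*$ is the iterated logarithm. It is $\Theta(q\log^*q)$ with the usual tile kernels. The lower bound allows any pivots, any order and any fill-in. It assumes that zeros are tracked structurally, without using cancellation or symmetry. If only leading tiles are eliminated, each by the row just above it, the optimum becomes $\Theta(q\log q)$. The $O(q\log^*q)$ upper bound carries over to tridiagonal and bidiagonal reductions, for which we do not prove a general matching lower bound.
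\end{abstract}

\section{Introduction}

Given a square matrix $A$, we consider the computation of a unitary matrix $Q$ such that $Q^HAQ$ is upper Hessenberg. This reduction is the first phase of the standard dense eigensolvers. It yields a tridiagonal matrix when $A$ is Hermitian, and its counterpart for the singular value decomposition is the reduction to bidiagonal form. We view $A$ as a $q\times q$ array of tiles of size $n_b\times n_b$, and we ask how much parallelism the reduction can exhibit. Taking $n_b=1$ gives the classical question about Givens rotations.

For the QR factorization, the answer is known. In the \emph{coarse-grain} model, where combining two rows takes one time-step, a square matrix needs $2q+o(q)$ steps, and the \Greedy{} algorithm is optimal~\cite{SK,MC,CMR,CR}. Bouwmeester, Jacquelin, Langou and Robert~\cite{BJLR} describe the tiled algorithms of~\cite{BLKD} and their variants by \emph{elimination lists}. They show that, with weighted kernels, the optimal critical path is $22q+o(q)$. An exactly optimal list is given in~\cite{B}. These bounds are linear because successive columns can be pipelined.

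In a two-sided reduction, each transformation of the rows is also applied to the columns, and this breaks the pipeline. Processing one column after the other with binary trees takes about $q\log_2q$ steps. Faverge, Langou, Robert and Dongarra~\cite{FLRD} obtain a critical path of $12q\log_2q+O(q)$ for tiled bidiagonalization, and prove it optimal among the algorithms that alternate QR and LQ steps. Another approach is successive band reduction~\cite{BLS,L,KK}, which shrinks the bandwidth in several stages. The variants designed for low communication use a logarithmic number of stages~\cite{BDK,SBDH}. On systolic arrays, Boja\'nczyk and Brent~\cite{BB} and Schreiber~\cite{S} also reach time $O(q\log q)$, and Brent~\cite{Br} comments that direct tridiagonalization seems to require $\Omega(q\log q)$. We know of no better bound for algorithms based on eliminations, and of no superlinear lower bound that allows for arbitrary fill-in.

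We determine the optimal coarse-grain critical path of Hessenberg reduction up to a linear term. It is
\[
2q\log^*q+O(q),
\]
where $\log^*x$ is the number of times that $\log_2$ must be applied to $x$ to reach a value at most $1$. More generally, reaching lower bandwidth $b$ takes $2q(\log^*q-\log^*b)+O(q)$ steps. Thus the factor $\log q$ can be removed almost entirely, but no elimination list has a linear critical path. In effect, one must pay for a full QR factorization each time that the bandwidth is replaced by its logarithm. We also show that $q\log q$ is the right order for nearest-neighbor lists, defined in Section~\ref{sec.lists}. This confirms Brent's comment for that class of algorithms.

The upper bound combines two known ingredients, the sweeps of successive band reduction and the \Greedy{} factorization of a panel. A panel of height $B$ is factored at two steps per column as soon as its width is much larger than $\log B$. Hence a single stage can reduce the bandwidth exponentially.

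The lower bound is the main contribution. The arguments for the QR factorization count the zeros in each row. Here this count says little, because a band matrix already has almost all of its zeros. We replace it by the value of a flow problem on the nonzero pattern. The new quantity grows no faster than the number of zeros does in a QR factorization, but it remains negligible until some row becomes sparse. We can therefore restart the QR argument about $\log^*q$ times.

Our lower bounds concern elimination lists only. They do not apply to methods that compute their transformations in another way, such as iterations based on matrix products. We count neither processors nor communications. The results are asymptotic, and we report no experiments.

Section~\ref{sec.model} defines the kernels, the elimination lists and their execution. Section~\ref{sec.CP} states and proves the bounds on critical paths. Section~\ref{sec.conclusion} gives concluding remarks.

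\section{The Hessenberg reduction algorithm}
\label{sec.model}

Let $i,r,k$ be three distinct indices in $[q]=\{1,\dots,q\}$. The elimination $\elim(i,r,k)$ computes, from tiles $(i,k)$ and $(r,k)$, a unitary transformation of rows $i$ and $r$ that zeroes out tile $(i,k)$. It applies this transformation to rows $i$ and $r$, and its inverse to columns $i$ and $r$. We say that the elimination \emph{rotates} $i$ and $r$, and \emph{reads} $k$. Row $r$ is the \emph{pivot}.

The matrix has \emph{lower bandwidth} $b$ if tile $(v,u)$ is zero whenever $v-u>b$. The Hessenberg form is the case $b=1$.

\subsection{Kernels}

We use the \emph{TT} kernels and the weights of~\cite{BJLR}, in units of $n_b^3/3$ floating-point operations. The two tiles are made triangular by \textit{GEQRT} (weight $4$), and one triangle is zeroed out by \textit{TTQRT} (weight $2$). The corresponding updates, \textit{UNMQR} and \textit{TTMQR}, have weight $6$ each. With unbounded resources, the rows are transformed in $4+6+6=16$ time-units. The same two updates, applied from the right, transform the columns in $12$ more time-units. Our lower bound also allows the \emph{TS} kernels, where the tile is zeroed out by \textit{TSQRT} (weight $6$).

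\subsection{Elimination lists}
\label{sec.lists}

An \emph{elimination list} is any finite sequence of eliminations. Its effect is recorded in a \emph{pattern} $P\subseteq[q]^2$, the set of tiles that are not known to be zero. We call these tiles nonzero. The \emph{support} of row $v$ is $S(v)=\{u:(v,u)\in P\}$. Initially all tiles are nonzero, and $\elim(i,r,k)$ acts as follows:
\begin{enumerate}
\item $S(i)$ and $S(r)$ are both replaced by $S(i)\cup S(r)$;
\item every support that contains one of $i,r$ receives both;
\item $k$ is removed from $S(i)$.
\end{enumerate}
Diagonal tiles always remain nonzero. We impose no validity condition. The tile to be zeroed out may lie anywhere off the diagonal, the pivot may be above or below it, and a tile may be zeroed out and filled in any number of times.

A list is \emph{nearest-neighbor} if each of its eliminations has the form $\elim(i,i-1,k)$ with $k<i-1$, and is applied when rows $i$ and $i-1$ are both zero in columns $1$ to $k-1$. For such a list, every support is an interval ending at $q$. Its left end advances by at most one when a tile of that row is zeroed out, and never advances otherwise.

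\subsection{Execution schemes}
\label{sec.exec}

An elimination must wait for the earlier eliminations that rotated one of its three indices. Formally, each index $v$ has a \emph{clock} $h(v)$, initially $0$. The \emph{depth} of $\elim(i,r,k)$ is $1+\max(h(i),h(r),h(k))$, and this value becomes the clock of $i$ and of $r$. The depth of a list is the largest depth of its eliminations. It is the critical path in the coarse-grain model.

When tiles $(i,k)$ and $(r,k)$ are both nonzero, these dependencies are forced by the flow of data. Indeed, by induction along the list, every nonzero tile in row or column $v$ depends on the last transformation that rotated $v$. In the other cases the elimination is useless or is a mere permutation, and we keep the same rule.

Two eliminations \emph{conflict} if one of them rotates an index that the other rotates or reads. Consecutive eliminations that do not conflict can be exchanged without changing the matrix, the pattern or the depths. A \emph{step} is a set of eliminations without conflicts. A list made of $T$ steps has depth at most $T$. We prove upper bounds on the number of steps and lower bounds on the depth, so both hold for either measure.

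For bidiagonalization, an elimination acts on one side only. It rotates two rows and reads a column, or rotates two columns and reads a row. Row and column indices are then regarded as distinct, and conflicts and steps are defined in the same way.

\section{Critical paths}
\label{sec.CP}

We state our main result. All implied constants are absolute.

\begin{theorem}
\label{th.main}
Consider a matrix of $q\times q$ tiles in the coarse-grain model of Section~\ref{sec.model}, and let $1\le b<q$.
\begin{enumerate}
\item There is an elimination list that reaches lower bandwidth $b$ in at most $2q(\log^*q-\log^*b)+O(q)$ steps.
\item Every elimination list that leaves some row with at most $b+1$ nonzero tiles has depth at least $2q(\log^*q-\log^*b)-O(q)$. This includes every list that reaches lower bandwidth $b$.
\item The least depth of a nearest-neighbor list that reaches Hessenberg form is $\Theta(q\log q)$.
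\item A matrix of $p\times q$ tiles, $p\ge q$, can be reduced to block bidiagonal form in $2q\log^*q+O(q+\log p)$ steps.
\end{enumerate}
\end{theorem}

Section~\ref{sec.upper} proves the upper bounds and Section~\ref{sec.lower} the lower bounds. Section~\ref{sec.tiled} returns to weighted kernels. We use twice the inequality
\begin{equation}
\label{eq.cosh}
\tfrac12(1+e^{x})=e^{x/2}\cosh(x/2)\le\exp(x/2+x^2/8)\qquad(x\in\mathbb R).
\end{equation}

\subsection{Coarse-grain algorithms}
\label{sec.upper}

We first recall the \Greedy{} algorithm~\cite{MC,CMR} for the QR factorization of a panel with $w$ columns. A row is \emph{in column $a$} if its first $a-1$ tiles, and no others, have been zeroed out. If $n_a$ rows are in column $a\le w$, a step eliminates the lowest $\lfloor n_a/2\rfloor$ of them, using distinct pivots among the others. The rows in each column remain consecutive, and a column that holds a row always keeps one. The panel is therefore upper triangular as soon as $n_a\le1$ for all $a\le w$. We need the following form of the classical estimate.

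\begin{lemma}
\label{lem.greedy}
For $0<\eta\le1$, \Greedy{} triangularizes a panel with $w$ columns and at most $B$ rows in $\lceil(2+\eta)(w+\eta^{-1}\ln B)\rceil$ steps.
\end{lemma}

\begin{proof}
Let $x_a=\max(n_a-1,0)$ and $x_0=0$. After a step, the new value of $x_a$ is at most $\lfloor x_a/2\rfloor+\lceil x_{a-1}/2\rceil$. Hence $\sum_{a\le w}x_ae^{-\eta a}$ is multiplied by at most $(1+e^{-\eta})/2$. By~\eqref{eq.cosh}, this factor is at most $\exp(-\eta/(2+\eta))$. The sum is initially less than $B$. After the stated number of steps it is less than $e^{-\eta w}$, so every $x_a$ is zero.
\end{proof}

A \emph{stage} reduces the bandwidth from $B$ to $B'=gw<B$, where $g$ and $w$ are positive integers. It consists of the usual sweeps of band reduction~\cite{BLS}. Sweep $s$ uses the \emph{windows}
\[
W_0=[1,sB'],\qquad W_j=\big(sB'+(j-1)B,\;sB'+jB\big]\cap[q]\quad(j\ge1).
\]
The \emph{head} of a window is the set of its first $B'$ indices, or the whole window if it is shorter. The \emph{panel} of $W_j$ is the head of $W_{j-1}$ if $j\ge2$, and the last $B'$ indices of $W_0$ if $j=1$. Algorithm~\ref{alg.stage} triangularizes each panel in $g$ groups of $w$ columns.

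\begin{algorithm}[htbp]
\DontPrintSemicolon
\For{$s=1,2,\dots$ such that $sB'<q$}{
 \For{$j=1,2,\dots$ such that $W_j\ne\emptyset$}{
  \For{$a=1$ to $g$}{
   Task $(s,j,a)$: triangularize the $a$-th group of $w$ columns of the panel of $W_j$, using all the rows of $W_j$ except its first $(a-1)w$\;
  }
 }
}
\caption{One stage, from bandwidth $B$ to bandwidth $B'=gw$.}
\label{alg.stage}
\end{algorithm}

\begin{lemma}
\label{lem.stage}
Suppose that a panel with $w$ columns and at most $B$ rows can be triangularized in $\Delta$ steps. Then the lower bandwidth can be reduced from $B$ to $B'=gw<B$ in at most $(1+5/g)(\Delta/w)\,q$ steps. The same bound holds for the upper bandwidth of an upper triangular matrix, using one-sided eliminations and ending with an upper triangular matrix.
\end{lemma}

\begin{proof}
\textbf{Correctness.} Before sweep $s$, the following properties hold:
\begin{itemize}
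\item[(i)] the first $(s-1)B'$ columns have lower bandwidth $B'$;
\item[(ii)] for $j\ge1$, the rows of $W_j$ are zero to the left of the panel of $W_j$.
\end{itemize}
They hold for $s=1$, and rotations inside the windows $W_j$, $j\ge1$, preserve them. The zeros created in the panel of $W_j$ survive the rest of the sweep, which only rotates indices of later windows. For $j=1$, this gives (i) for the next sweep.

After the sweep, the rows of $W_j$ outside its head are zero up to the end of the panel of $W_j$. So are the rows in the head of $W_{j+1}$, by (ii). These two sets form the next window $W_j$, whose panel begins right after the present one. This gives (ii) for the next sweep. When $sB'\ge q$, property (i) shows that the whole matrix has lower bandwidth $B'$.

\textbf{The triangular case.} We use each window both as a set of columns and as a set of rows, as in~\cite{L}. For $j=1,2,\dots$, we do two things. We first rotate the columns of $W_j$, so that the block whose rows are the panel of $W_j$ becomes lower triangular. We then rotate the rows of $W_j$, so that the block whose columns are the head of $W_j$ becomes upper triangular.

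The invariant consists of the transposes of (i) and (ii), together with
\begin{itemize}
\item[(iii)] the first $sB'$ columns are zero below the diagonal, and the rows of each $W_j$ are zero to the left of $W_j$.
\end{itemize}
Rotations inside the windows preserve these properties, and no zero created by a factorization is destroyed later in the same sweep. The transposes of (i) and (ii) propagate as before. After the sweep, the columns in the head of $W_j$ are zero below the diagonal, which gives (iii) for the next sweep.

\textbf{Schedule.} In the Hessenberg case, the indices of $W_j$ form \emph{level} $j$. In the triangular case, the columns of $W_j$ form level $2j-1$ and its rows form level $2j$, and we again split each factorization into $g$ tasks. In both cases, write $(s,j,a)$ for the $a$-th task at level $j$ of sweep $s$. It rotates indices of level $j$ and reads indices of level $j-1$. The level of an index drops by at most $2$ from one sweep to the next.

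We execute task $(s,j,a)$ in the slot of $\Delta$ steps numbered
\[
(s-1)(g+3)+(j-1)+a .
\]
We check that conflicting tasks keep their order. Within a sweep, tasks of the same level clearly do. Task $(s,j,a)$ conflicts with $(s,j-1,a')$ only if $a'\le a$, and then its slot is later. Now let $(s,j,a)$ conflict with $(s',j',a')$, where $s<s'$. A common index has level at least $j-1$ in sweep $s$ and at most $j'$ in sweep $s'$. Hence $j'\ge j-1-2(s'-s)$, and the slots differ by at least
\[
(s'-s)(g+3)-1-2(s'-s)-(g-1)\ge1 .
\]
Sorting by slots therefore exchanges only eliminations that do not conflict, and each slot consists of $\Delta$ valid steps. Since $s<q/B'$ and $j\le2q/B+2$, there are at most $(g+5)q/B'$ slots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.main}, (1) and (4)]
Given the current bandwidth $B$, let $\ell=\lceil\ln B\rceil$, and take $g=\ell$, $w=\ell^3$ and $\eta=1/\ell$. Lemma~\ref{lem.greedy} gives $\Delta/w=2+O(1/\ell)$. By Lemma~\ref{lem.stage}, we go from $B$ to $\ell^4$ in $(2+O(1/\ell))q$ steps, provided that $\ell^4<B$.

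Choose $x_*$ such that $\lceil5\ln x\rceil^4\le(\log_2x)^5\le x$ for $x\ge x_*$. Choose $B_*\ge x_*^5$ such that $\lceil\ln B\rceil^4\le\sqrt B$ for $B\ge B_*$. Starting from $B_0=q-1$, we apply such stages while the bandwidth exceeds $\max(b,B_*)$. Each stage at least halves $\ln B$, so the terms $O(1/\ell)$ have a bounded sum.

Let $B_m$ be the bandwidth after $m$ stages, and let $x_m$ be the $m$-fold logarithm of $q$. By induction, $B_m\le x_m^5$, and $x_m\ge x_*$ if stage $m+1$ is executed. If stage $m+2$ is executed, then $b<B_{m+1}\le x_{m+1}^5\le x_m$, so $\log^*b\le\log^*q-m$. There are thus at most $\log^*q-\log^*b+2$ stages. If the bandwidth still exceeds $b$, it is at most $B_*$, and a last stage with $g=w=1$ takes $O(q)$ steps. This proves (1).

For (4), we first triangularize the matrix in $O(q+\log p)$ steps, by Lemma~\ref{lem.greedy} with $\eta=1$. We then apply the same stages in the triangular case.
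\end{proof}

\begin{proof}[Proof of the upper bound in (3)]
Take $g=1$ and $w=\lceil B/2\rceil$, and factor each panel by the original scheme of Sameh and Kuck~\cite{SK}. In a panel with $m$ rows, tile $(i,a)$ is zeroed out by row $i-1$ at step $m-i+2a-1$. By property (ii), Algorithm~\ref{alg.stage} then gives a nearest-neighbor list. We have $\Delta\le3w$, so each of the $O(\log q)$ stages has depth $O(q)$.
\end{proof}

\subsection{Lower bounds}
\label{sec.lower}

Fix a real parameter $\mu>1$, and let $\theta=1-1/\mu$. View the pattern as a network with an arc from $u$ to $v$ whenever $(v,u)\in P$. Each vertex supplies at most one unit of flow and can handle at most $\mu$ units, and each arc delivers a fraction $\theta$ of what enters it. We measure how much flow can be collected in a target set $R$. This is a flow problem with gains~\cite{J}. The interpretation is only a guide, and we work directly with the dual program.

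A \emph{cover} of $R\subseteq[q]$ in $P$ is a pair $(\varphi,\pi)$ of nonnegative functions on $[q]$ whose sum $\psi=\varphi+\pi$ satisfies
\begin{align}
\psi(u)&\ge1&&\text{for all }u\in R,\label{eq.c1}\\
\psi(u)&\ge\theta\varphi(v)&&\text{for all }(v,u)\in P.\label{eq.c2}
\end{align}
Its \emph{cost} is $\sum\varphi+\mu\sum\pi=\sum\psi+(\mu-1)\sum\pi$. Let $F_P(R)$ be the least cost of a cover. It is nondecreasing in $R$. The covers $(1,0)$ and $(0,\mathbf 1_R)$ show that $F_P(R)\le\min(q,\mu|R|)$, and clearly $F_P([q])=q$. Replacing $\varphi$ by $\min(\varphi,\alpha)$, for any $\alpha>0$, preserves~\eqref{eq.c2}. In particular, there is an optimal cover with $\varphi\le1$.

The \emph{deficit} of row $v$ is $E(v)=q-F_P(S(v))$. A full row has deficit $0$, and
\begin{equation}
\label{eq.sparse}
E(v)\ge q-\mu\,|S(v)| .
\end{equation}

\begin{lemma}
\label{lem.pull}
Let $\elim(i,r,k)$ turn $P$ into $P'$, and let $R$ contain both or neither of $i,r$. From any cover $(\varphi',\pi')$ of $R$ in $P'$ with $\varphi'\le1$, we can build a cover $(\varphi,\pi)$ of $R$ in $P$ with $\varphi\le1$ and no larger cost. It satisfies $\varphi=\varphi'$ outside $\{i,r\}$. If $i,r\in R$, then $\varphi(i)=\varphi(r)=\max(\varphi'(i),\varphi'(r))$.
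\end{lemma}

\begin{proof}
Let
\[
\gamma=\min(\psi'(i),\psi'(r)),\quad
\alpha=\min\big(\gamma,\max(\varphi'(i),\varphi'(r))\big),\quad
\delta=\max(\alpha-\varphi'(r),0).
\]
Set $\varphi(i)=\varphi(r)=\alpha$, $\pi(i)=\pi(r)=\gamma-\alpha$ and $\pi(k)=\pi'(k)+\theta\delta$. Leave all other values unchanged. If $i,r\in R$, then $\gamma\ge1$. This gives~\eqref{eq.c1} and the last assertion.

Let $(v,u)\in P$. We check~\eqref{eq.c2} in each case.
\begin{itemize}
\item If neither $u$ nor $v$ is in $\{i,r\}$, then $(v,u)\in P'$ and the inequality is inherited.
\item If both are, then $\psi(u)=\gamma\ge\alpha=\varphi(v)$.
\item If only $u$ is, then $(v,i)$ and $(v,r)$ are in $P'$, so $\gamma\ge\theta\varphi(v)$.
\item If only $v$ is and $u\ne k$, then $(i,u)$ and $(r,u)$ are in $P'$, so $\psi(u)\ge\theta\alpha$.
\item If only $v$ is and $u=k$, then $(r,k)\in P'$, so $\psi(k)\ge\theta\varphi'(r)+\theta\delta\ge\theta\alpha$.
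\end{itemize}

For $v\in\{i,r\}$ we have $\psi'(v)\ge\gamma$ and $\pi'(v)\ge\max(\gamma-\varphi'(v),0)$. Hence $\pi'(i)\ge\gamma-\alpha$ and $\pi'(r)\ge\gamma-\alpha+\delta$. The cost at $i$ and $r$ thus decreases by at least $(\mu-1)\delta$. The cost at $k$ increases by $\mu\theta\delta=(\mu-1)\delta$.
\end{proof}

The next lemma shows that deficits grow no faster than the numbers of zeros in a QR factorization. Primes denote values after the elimination.

\begin{lemma}
\label{lem.chips}
For $\elim(i,r,k)$, we have $E'(v)\le E(v)$ for $v\notin\{i,r\}$, and
\[
E'(r)\le\min(E(i),E(r)),\qquad E'(i)\le E'(r)+1 .
\]
\end{lemma}

\begin{proof}
Every new support contains both or neither of $i,r$. Hence $F_{P'}(S'(v))\ge F_P(S'(v))$ by Lemma~\ref{lem.pull}. The first two claims follow, since $S'(v)\supseteq S(v)$ for $v\ne i$, and $S'(r)\supseteq S(i)$.

For the last claim, note that $S'(i)=S'(r)\setminus\{k\}$, so we may assume that $k\in S'(r)$. Take an optimal cover of $S'(i)$ in $P'$ with $\varphi\le1$, and let $\delta=1-\varphi(r)$. The diagonal is nonzero, so $r\in S'(i)$ and $\pi(r)\ge\delta$. Also $\psi(k)\ge\theta-\theta\delta$ by~\eqref{eq.c2}.

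Move $\delta$ from $\pi(r)$ to $\varphi(r)$, and add $1-\theta+\theta\delta$ to $\pi(k)$. Now $\psi\ge1$ on $S'(r)$, so~\eqref{eq.c2} still holds in row $r$, and we have a cover of $S'(r)$. The cost has changed by $-(\mu-1)\delta+\mu(1-\theta+\theta\delta)=1$.
\end{proof}

From now on we fix a class of lists, either all lists or the nearest-neighbor ones. Both classes are closed under taking prefixes. Let $D(t)$ be the largest deficit of a row whose clock is at most $t$, at the end of any list of the class. Other rows may have larger clocks. The function $D$ is nondecreasing, and $D(0)=0$. Once $t$ is given, we call an elimination \emph{early} if its depth is at most $t$, and \emph{late} otherwise.

\begin{lemma}
\label{lem.half}
For $0\le d\le2q$, we have $D(t+d)\le D(t)+\min\big(d,\;d/2+\sqrt{q\ln q}\big)$.
\end{lemma}

\begin{proof}
Give each row a counter $z$, initially $0$. A late elimination $\elim(i,r,k)$ sets $z(r)$ to the smaller of $z(i)$ and $z(r)$, and sets $z(i)$ to this value plus one. By Lemma~\ref{lem.chips} and the definition of $D$, we have $E(v)\le D(t)+z(v)$ at all times. A row with clock at most $t+d$ has $z\le d$.

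The counters can be computed by processing the late eliminations in order of depth. Eliminations of equal depth rotate disjoint pairs. So, for $\eta>0$, each depth multiplies $\sum_ve^{\eta z(v)}$ by at most $(1+e^\eta)/2$. By~\eqref{eq.cosh}, a row with clock at most $t+d$ has $z\le(\ln q)/\eta+d/2+d\eta/8$. Take $\eta=2\sqrt{(\ln q)/q}$.
\end{proof}

We now show that deficits grow much more slowly while no row can be sparse. Say that time $t$ is \emph{$c$-dense} if, after every list of the class of depth at most $t$, every row has more than $c$ nonzero tiles. Let $\beta(\tau)=\tau2^\tau$ for the class of all lists, and $\beta(\tau)=2\tau$ for nearest-neighbor lists.

\begin{lemma}
\label{lem.dense}
Let $t$ be $c$-dense, and let $\tau$ be a positive integer with $c-\beta(\tau)\ge q/\mu$. Then $D(t+\tau)\le D(t)+q/\mu$.
\end{lemma}

\begin{proof}
Fix a list, and a row $y$ whose final clock is at most $t+\tau$. Each index $u$ has a \emph{cone} $K_u$, initially $\{u\}$. Whenever a late elimination rotates an element of $K_u$, we add both rotated indices to $K_u$. An index with clock at most $t$ lies only in its own cone, which is then a singleton. By induction, an index with clock $t+d$ lies in at most $2^d$ cones. For a nearest-neighbor list, it lies only in cones $K_u$ with $u$ within distance $d$ of it.

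\textbf{Step 1: many cones end up inside $S(y)$.} Let $S^\circ(v)$ denote the supports obtained by executing only the early eliminations. We claim that, at any point of the list,
\begin{equation}
\label{eq.cone}
h(v)\le t\ \text{ and }\ u\in S^\circ(v)\quad\Longrightarrow\quad K_u\subseteq S(v).
\end{equation}
This holds initially. A late elimination leaves $S^\circ$ unchanged and does not rotate a row whose clock stays at most $t$. Whatever it adds to a cone inside $S(v)$, it also adds to $S(v)$. For an early elimination, the indices $i,r,k$ have clocks less than $t$, so each is alone in its own cone and lies in no other. The three rules of Section~\ref{sec.lists}, applied to both $S$ and $S^\circ$, then preserve~\eqref{eq.cone}.

The early eliminations form a list of depth at most $t$. This list belongs to the class, because~\eqref{eq.cone} gives $S^\circ(v)\subseteq S(v)$ for the rows that it rotates. Consider the point just before the first late elimination that rotates $y$, or the end of the list if there is none. At that point $|S^\circ(y)|>c$, and $K_u\subseteq S(y)$ for all $u\in S^\circ(y)$.

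Afterwards, an inclusion $K_u\subseteq S(y)$ can be broken only by an elimination $\elim(y,r,k)$ with $k\in K_u$. There are at most $\tau$ remaining eliminations of this form, and in each of them $k$ has clock less than $t+\tau$. Hence at most $\tau2^\tau$ inclusions are broken. For a nearest-neighbor list, write $S^\circ(y)=[\lambda,q]$ at the point considered. The left end of $S(y)$ is then at most $\lambda$, so each of these columns satisfies $k<\lambda+\tau$. Hence an inclusion can be broken only for $u<\lambda+2\tau$.

In both cases, more than $c-\beta(\tau)$ inclusions hold at the end of the list. Let $T\subseteq S(y)$ be the union of these final cones. Since $u\in K_u$, we have $\mu|T|\ge q$.

\textbf{Step 2: normalizing a cover.} Take an optimal cover $(\varphi,\pi)$ of $S(y)$ in the final pattern, with $\varphi\le1$. Let $\alpha$ be the maximum of $\varphi$ on $T$, attained in a cone $K_u\subseteq T$. Then $\pi\ge1-\alpha$ on $T$. If $\alpha=0$, the cost is at least $\mu|T|\ge q$, so $E(y)=0$ and we are done. Otherwise, set
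\[
\varphi_1=\min(\varphi,\alpha)/\alpha,\qquad \pi_1=\big(\pi-(1-\alpha)\mathbf 1_T\big)/\alpha .
\]
On $T$ we have $\varphi_1+\pi_1\ge1$, which gives both~\eqref{eq.c1} and~\eqref{eq.c2} there. Outside $T$, inequality~\eqref{eq.c2} is preserved by truncation and scaling. So $(\varphi_1,\pi_1)$ is a cover of $K_u$, with $\varphi_1\le1$, and $\varphi_1=1$ somewhere on $K_u$. If its cost is $C$, then
\begin{equation}
\label{eq.mix}
F_P(S(y))\ge\alpha C+(1-\alpha)\mu|T|\ge\alpha C+(1-\alpha)q .
\end{equation}

\textbf{Step 3: going back to an early row.} Undo the eliminations one by one, down to and including the first late elimination that rotates $u$. If there is none, undo nothing. Just after each elimination that we undo, $K_u$ contains both or neither of its rotated indices. This holds by construction for a late elimination. For an early one, the rotated indices differ from $u$ and lie only in their own cones.

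Lemma~\ref{lem.pull} therefore applies each time. It keeps a cover of the current cone $K_u$, of cost at most $C$, with $\varphi\le1$ and with $\varphi=1$ somewhere on that cone. When we stop, $K_u=\{u\}$ and $h(u)\le t$. Thus $\varphi(u)=1$, and~\eqref{eq.c2} gives $\psi\ge\theta$ on $S(u)$. Dividing the cover by $\theta$ yields a cover of $S(u)$, so $C\ge\theta(q-D(t))$.

By~\eqref{eq.mix}, $F_P(S(y))\ge\theta(q-D(t))$. Hence $E(y)\le q/\mu+\theta D(t)$.
\end{proof}

The notion of a $c$-dense time does not depend on $\mu$. This lets us choose a new value of $\mu$ at each step of the following inductions.

\begin{proof}[Proof of Theorem~\ref{th.main}, (2)]
Define $c_0=\max(b+1,32)$, $\tau_{m+1}=c_m^3$ and $c_{m+1}=4^{\tau_{m+1}}$. If $c_1\ge q$, then $\log^*q-\log^*b=O(1)$ and there is nothing to prove. Otherwise, let $N\ge1$ be the largest index with $c_N<q$. Since $c_{m+1}^4\le2^{c_m^4}$, we have $\log^*q\le N+1+\log^*(c_0^4)$, that is,
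\[
N\ge\log^*q-\log^*b-O(1).
\]
Set $t_N=0$ and, for $0\le m<N$,
\[
t_m=t_{m+1}+d_m,\qquad d_m=\big\lfloor2q-16q/c_m-2\sqrt{q\ln q}\big\rfloor\in[0,2q].
\]
We show by downward induction that $t_m$ is $c_m$-dense. This is clear for $m=N$. Let $m<N$, and take $\mu=q/c_m^2>1$.

For $m<l<N$, all times up to $t_l$ are $c_l$-dense, and
\[
c_l-\beta(\tau_l)=4^{\tau_l}-\tau_l2^{\tau_l}\ge\tau_l\ge c_m^2=q/\mu .
\]
We can thus go from $t_{l+1}$ to $t_l$ by applying Lemma~\ref{lem.dense} at most $\lceil d_l/\tau_l\rceil\le3q/\tau_l$ times. The $\tau_l$ at least double with $l$, so
\[
D(t_{m+1})\le c_m^2\sum_{l>m}\frac{3q}{\tau_l}\le\frac{6q}{c_m}.
\]
Lemma~\ref{lem.half} now gives
\[
D(t_m)\le\frac{6q}{c_m}+\frac{d_m}{2}+\sqrt{q\ln q}\le q-\frac{2q}{c_m}<q-\mu c_m .
\]
By~\eqref{eq.sparse}, no row with clock at most $t_m$ has $c_m$ or fewer nonzero tiles. This completes the induction.

A list that leaves a row with at most $b+1\le c_0$ nonzero tiles therefore has depth greater than
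\[
t_0\ge2qN-16q\sum_m\frac1{c_m}-N\big(2\sqrt{q\ln q}+1\big)=2qN-O(q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in (3)]
We use the class of nearest-neighbor lists, and assume $q>4$. Let $c_m=4\cdot128^m$ and $\tau_m=c_m/4$. Let $N$ be the largest index with $c_N<q$, and set $t_m=(N-m)\lfloor q/2\rfloor$. Again we show by downward induction that $t_m$ is $c_m$-dense.

For $m<N$, take $\mu=q/(4c_m)>1$. For $m<l<N$ we have $c_l-2\tau_l\ge4c_m=q/\mu$, and at most $q/\tau_l$ applications of Lemma~\ref{lem.dense} lead from $t_{l+1}$ to $t_l$. Hence
\[
D(t_{m+1})\le4c_m\sum_{l>m}\frac{4q}{c_l}\le\frac{16q}{127}<\frac q4 .
\]
Lemma~\ref{lem.half} gives $D(t_m)<3q/4=q-\mu c_m$, and~\eqref{eq.sparse} completes the induction. The last row of a Hessenberg matrix has at most two nonzero tiles. The depth therefore exceeds $t_0=\frac1{14}q\log_2q-O(q)$.
\end{proof}

\subsection{Tiled algorithms}
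\label{sec.tiled}

We now give the kernels their weights. In the tiled model, the kernel that zeroes out a tile waits for the corresponding kernels of the eliminations on which it depends, as described in Section~\ref{sec.exec}.

\begin{theorem}
\label{th.tiled}
With unbounded resources, the optimal critical path of an elimination list that reduces a matrix of $q\times q$ tiles to block Hessenberg form lies between $4q\log^*q-O(q)$ and $56q\log^*q+O(q)$ time-units. The upper bound also holds for the reduction of a Hermitian matrix to block tridiagonal form. A matrix of $p\times q$ tiles, $p\ge q$, can be reduced to block bidiagonal form in $56q\log^*q+O(q+\log p)$ time-units.
\end{theorem}

\begin{proof}
A list of depth $T$ contains a chain of $T$ dependent kernels \textit{TTQRT} or \textit{TSQRT}, each of weight at least $2$. The lower bound follows from Theorem~\ref{th.main}(2).

In one step, no index that is read is also rotated. All factorization kernels of the step can thus run at once. All updates from the left are complete after $16$ time-units, and all updates from the right after $12$ more. The upper bounds follow from Theorem~\ref{th.main}(1) and (4), at $28$ time-units per step. Finally, a Hermitian block Hessenberg matrix is block tridiagonal.
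\end{proof}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item The bound for bidiagonalization improves on the $\Theta(q\log p)$ critical path of~\cite{FLRD}. It does not contradict the optimality result of that paper, because our lists are not a simple alternation of QR and LQ steps.

\item A stage performs at most $\sum_s(q-sB')B'\le q^2/2$ eliminations. The whole reduction thus uses $O(q^2\log^*q)$ eliminations, against about $q^2/2$ for the column-by-column algorithm. We have not optimized the $O(q)$ terms, and we make no claim about running times at practical sizes.

\item For a Hermitian matrix, zeroing out tile $(i,k)$ also zeroes out tile $(k,i)$. Theorem~\ref{th.main}(2) applies to the lists that do not rely on these mirrored zeros, that is, to those that would also reduce a general matrix. For nearest-neighbor lists this is no restriction, since the pattern on and below the diagonal evolves independently of the rest. Hence Theorem~\ref{th.main}(3) holds for tridiagonalization as well.
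\end{enumerate}

\section{Conclusion}
\label{sec.conclusion}

We have determined the optimal coarse-grain critical path of elimination lists for Hessenberg reduction: it is $2q\log^*q+O(q)$. The upper bound replaces the factor $\log q$ of earlier algorithms by $\log^*q$, for Hessenberg, tridiagonal and bidiagonal reductions alike. The lower bound separates Hessenberg reduction from the QR factorization, and it holds whatever the pivots and the fill-in. Distant pivots are essential for the gain, since nearest-neighbor lists need $\Theta(q\log q)$ steps.

Several questions remain open. Our $\Omega(q\log^*q)$ bound does not cover bidiagonalization, Hermitian lists that exploit mirrored zeros, or lists that mix our eliminations with transformations computed from two tiles of the same row. We expect that none of these allows a linear critical path. The exact leading constant for weighted kernels, which is $22$ for the QR factorization, is also unknown. Finally, it would be useful to know how much of the additional parallelism survives with a bounded number of processors and with communication costs.

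\end{document}
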